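# Compression schemes, finite covers, and VC-minimal structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a family of sets defined with $m$ parameters in a structure whose theory is VC-minimal has an extended compression scheme of size $m$. This carries the theorem of Johnson and Laskowski from o-minimal structures to strongly minimal and C-minimal theories, including algebraically closed valued fields, with no loss in the bound. A formula-by-formula weakening of VC-minimality suffices.

When the parameters range over a definable set, $m$ can be replaced by the dp-rank of that set. No smaller size works for all formulas.

## 1 Introduction

A compression scheme for a set system selects a few points from each finite labeled sample, in such a way that all the labels can be recovered from the selection. The idea is due to Littlestone and Warmuth [15], and Floyd and Warmuth [10] allowed a bounded number of extra bits. We use the formulation of Johnson and Laskowski [13], identifying sets with their characteristic functions.

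**Definition.** Let $\mathfrak C\subseteq\{0,1\}^X$. A *sample* is the restriction of a member of $\mathfrak C$ to a nonempty finite set. An *extended $d$-compression* consists of a map $\kappa$ and a finite set $\mathcal R$ of maps $[X]^{\le d}\to\{0,1\}^X$. For every sample $f$, we require that $\kappa(f)$ be a subset of $\operatorname{dom}f$ with at most $d$ elements, and that $\rho(\kappa(f))$ extend $f$ for some $\rho\in\mathcal R$.

A formula $\varphi(\bar x;\bar y)$ with $|\bar x|=k$ and $|\bar y|=m$ determines, in a structure $\mathcal M$, the family
$$\mathfrak C_\varphi=\{\varphi(M^k;\bar c):\bar c\in M^m\}.$$
The main theorem of [13] gives $\mathfrak C_\varphi$ an extended $m$-compression when $\mathcal M$ is o-minimal.

Later work has gone in two directions. The first seeks schemes for as many families as possible. Chernikov and Simon [8] treated NIP theories, and Moran and Yehudayoff [16] treated all classes of finite VC dimension $d$. The size is now known to be $O(d^2\log^2d)$ [5]; see [19] for an account of recent $O(d^2)$ bounds. For stable formulas, Chase and Freitag [6] give schemes of size equal to the Littlestone dimension. These results do not bound the size in terms of $m$. Already over $\mathbb C$, the one-parameter formulas $x_0+x_1y+\dots+x_ny^n=0$ have unbounded VC dimension.

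The second direction keeps the dependence on $m$ alone. Size $m$ was obtained for weakly o-minimal and weakly quasi-o-minimal theories by Aschenbrenner, Dolich, Haskell, Macpherson and Starchenko [2], and for *fully* VC-minimal theories by Guingona and Laskowski [12]. These classes exclude algebraically closed fields, with or without a valuation. For algebraically closed valued fields of residue characteristic zero, the interpretation in a real closed valued field used in [2] gives size $2m$.

There are also results that count traces without compressing them. Basu and Patel [3] proved that the combinatorial density is at most $m$ in algebraically closed valued fields. Guingona [11] proved this for $m\le2$ in all VC-minimal theories, and asked about general $m$.

We obtain compression of size $m$ under the following hypothesis. A family of sets is *directed* if any two members are nested or disjoint.

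**Definition.** A complete theory is *laminar* if, for every formula $\theta(v;\bar x)$ with $v$ a single variable, there is a formula $\delta(v;\bar t)$ such that in every model

1. the instances of $\delta$ form a directed family, and
2. every instance of $\theta$ is a Boolean combination of instances of $\delta$.

A structure is laminar if its theory is.

VC-minimality, introduced by Adler [1], asks for one set of formulas whose instances are directed and serve for all $\theta$ at once. By compactness it implies laminarity. Thus o-minimal, weakly o-minimal, strongly minimal and C-minimal theories are laminar. So are the quasi-VC-minimal theories, such as Presburger arithmetic, in which the Boolean combinations may also involve $\emptyset$-definable sets. For these, intersect the directed family with the pieces of a suitable finite $\emptyset$-definable partition.

**Theorem 1.1.** *If $\mathcal M$ is laminar, then for every formula $\varphi(\bar x;\bar y)$ the family $\mathfrak C_\varphi$ has an extended $|\bar y|$-compression.*

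The second theorem determines the best size for any definable set of parameters.

**Theorem 1.2.** *Let $\mathcal M$ be laminar, and let $Y\subseteq M^m$ be a nonempty definable set of dp-rank $r$. Every family $\{\varphi(M^k;\bar c):\bar c\in Y\}$ has an extended $r$-compression. If $r\ge1$, some such family has no extended $(r-1)$-compression.*

For a concrete case, let $K$ be any valued field, of any characteristic. Consider a Boolean combination of conditions
$$\operatorname{val}P(\bar x,\bar y)\le\operatorname{val}P'(\bar x,\bar y),$$
where $P,P'$ are polynomials and $\bar y$ ranges over the $K$-points of an affine variety of dimension $r$. The resulting family has an extended $r$-compression, whatever the degrees and the number of polynomials.

As in [13], we trade parameters for sample points one at a time. In an ordered structure, the boundary points of a definable set can be named in increasing order. Without an order, the corresponding objects form a finite cover of the remaining parameter space, whose sheets cannot be named definably. The main step, Proposition 3.10, shows that different ways of following the sheets from one point to another are always compatible.

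## 2 Extended compression schemes and finite equivalence relations

We construct partitions with boundedly many classes, and choose names for the classes only at the end.

**Definition.** A formula $E(\bar x,\bar x';\bar w)$ is a *finite equivalence formula* if there is an integer $K$ such that every instance $E_{\bar w}$ is an equivalence relation with at most $K$ classes.

**Lemma 2.1.** *Let $\mathfrak C$ be a family of subsets of $M^k$, and let $E(\bar x,\bar x';\bar u_1,\dots,\bar u_d)$ be a finite equivalence formula. Suppose that for every sample $f$ there are $\bar a_1,\dots,\bar a_d\in\operatorname{dom}f$ such that $E_{\bar a_1\dots\bar a_d}$-equivalent points of $\operatorname{dom}f$ have the same label. Then $\mathfrak C$ has an extended $d$-compression.*

*Proof.* Number the classes of each instance of $E$ by integers at most $K$, and fix a linear order on $M^k$. Put $\kappa(f)=\{\bar a_1,\dots,\bar a_d\}$. Given this set, the sequence $(\bar a_1,\dots,\bar a_d)$ is specified by one of at most $d^d$ lists of positions. A union of classes whose characteristic function extends $f$ is then specified by a subset of $\{1,\dots,K\}$. Use one reconstruction map for each pair of choices. ∎

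An extended $d$-compression allows at most
$$|\mathcal R|\sum_{i\le d}\binom ni=O(n^d)\tag{1}$$
traces on a set of $n$ points, as observed in [13, Lemma 2.2].

In [13, Theorem 4.4], each trace is defined by a formula whose parameters are the selected points. The next example shows that we cannot ask for this. Compare the discussion of algebraically closed fields in [11, §3].

**Example 2.2.** In $\mathbb C$, let $\varphi(x_1,x_2;y)$ be $y^2-x_1y+x_2=0$. Take algebraically independent $t_1,\dots,t_4$ and put $A=\{(t_i+t_j,t_it_j):i<j\}$. For each $\bar a\in A$, some transposition of the $t_i$ fixes $\bar a$ and moves $t_1$. It extends to a field automorphism that preserves $A$ and moves $\varphi(A;t_1)$. Hence no formula over a single point of $A$ defines this trace.

## 3 Directed families and types

Fix a laminar theory with infinite models, and a monster model $\mathbb U$. A *point* is an element of $\mathbb U$, and a *model* is a small elementary submodel. The closures $\operatorname{acl}$ and $\operatorname{dcl}$ include imaginaries, and definable sets are identified with their canonical parameters. Naming constants preserves laminarity.

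When $\delta$ is as in the definition of laminarity, we say that it *generates* $\theta$. By compactness, a bounded number of instances of $\delta$ suffices for each instance of $\theta$. Finitely many formulas can be coded as one, so one $\delta$ generates any given finite set of formulas.

We always include $\mathbb U$ and all singletons among the instances of $\delta$. The nonempty instances are called *$\delta$-balls*, or *balls* when $\delta$ is fixed. Each atom of the Boolean algebra generated by finitely many balls is a *cheese*, that is, a set
$$B\setminus(H_1\cup\dots\cup H_n)$$
with $B,H_1,\dots,H_n$ balls. We call $B$ the *outer ball* and the $H_i$ the *holes* of this presentation.

A set of $n$ balls has at most $n+1$ atoms. Consequently the theory is NIP, and indeed dp-minimal. Write $d\perp_C e$ if $\operatorname{tp}(d/Ce)$ does not fork over $C$; this relation need not be symmetric. We use the following results, for which see [7] and [17, Chapter 5]. Parts (2) and (3) are due to Chernikov and Kaplan.

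**Fact 3.1.** *In an NIP theory:*

1. *A global type that does not fork over $C$ does not distinguish tuples with the same Lascar strong type over $C$. In particular, it is $C$-invariant if $C$ is a model.*
2. *Over a model, a formula forks if and only if it divides.*
3. *For every model $W$ and small tuple $d$, there is $d'\equiv_Wd$ with $d\perp_Wd'$ and $d'\perp_Wd$.*

**Lemma 3.2.** *Suppose that a ball $B$ is the disjoint union of balls $H_1,\dots,H_n$, where $n\ge2$.*

1. *$B$ is partitioned into at most $n$ proper subballs, called its* children, *such that every proper subball of $B$ lies in a child.*
2. *Each $H_i$ is interalgebraic with $B$.*

*Proof.* Take a cover of $B$ by as few proper subballs as possible. Its members are disjoint. A proper subball contained in none of them would be a union of at least two of them, and would give a smaller cover. This proves (1).

The children are the maximal proper subballs, so they are algebraic over $B$. Each child is a union of fewer than $n$ of the $H_i$. Induction on $n$ gives $H_i\in\operatorname{acl}(B)$.

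Conversely, consider the balls $B'\supseteq H_i$ for which $B'\setminus H_i$ is a union of fewer than $n$ balls. They form an $H_i$-definable chain containing $B$. If $B_1\subsetneq\dots\subsetneq B_s$ belong to this chain, a ball disjoint from $H_i$ meets at most one of the sets $B_{j+1}\setminus B_j$. Thus $s\le n$, and $B\in\operatorname{acl}(H_i)$. ∎

The next lemma follows from the canonical decompositions of Flenner and Guingona [9]. We include a short proof.

**Lemma 3.3.** *Let $U=\operatorname{acl}(U)$. A $U$-definable Boolean combination of $\delta$-balls is a Boolean combination of $U$-definable $\delta$-balls.*

*Proof.* Over $\mathbb F_2$, the characteristic functions of balls span a ring containing $1$. Write the given set as the sum of a set $S$ of balls, with $|S|$ least possible. No nonempty subset of $S$ has sum zero.

Suppose that the set $S_0$ of members of $S$ not in $U$ is nonempty. By Neumann's lemma, some automorphism over $U$ takes $S_0$ to a set $S_0'$ disjoint from $\operatorname{acl}(US)$. It fixes the given set and each member of $S\setminus S_0$, so $S_0\cup S_0'$ has sum zero.

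A maximal member $B$ of $S_0\cup S_0'$ is therefore a disjoint union of other members $H_1,\dots,H_n$. These $n+1$ balls are interalgebraic by Lemma 3.2. Hence they lie all in $S_0$ or all in $S_0'$. Their sum is zero, a contradiction. ∎

We next adapt the usual construction of the generic type of a ball.

**Lemma 3.4.** *Let $U=\operatorname{acl}(U)$ and let $c$ be a point.*

1. *$\operatorname{tp}(c/U)$ has a global $U$-invariant extension.*
2. *If $c\notin U$, it also has a nonrealized global $c$-invariant extension.*

*Proof.* Invariance and being nonrealized are both expressed by partial types. By compactness, it suffices to consider one $U$-definable set $Y\ni c$ and invariance for finitely many formulas. Choose $\delta$ generating all of these.

In case (1), call a ball *basic* if it contains $c$ and belongs to $U$. In case (2), call $B$ basic if $c\in B$ and $c\notin\operatorname{acl}(B)$. In both cases every $U$-definable ball containing $c$ is basic. So is every ball that contains $c$ and is algebraic over a basic ball. Call a ball *large* if it contains a basic ball.

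Consider the conditions $v\in H$ for $H$ large, and $v\notin H$ for all other balls. If they were inconsistent, some basic ball would be a finite disjoint union of proper subballs that are not large. By Lemma 3.2, the subball containing $c$ would be basic, a contradiction.

We obtain a complete global $\delta$-type with the required invariance. It agrees with $c$ on $U$-definable balls, so it implies $v\in Y$ by Lemma 3.3. In case (2), no singleton is large. ∎

**Lemma 3.5.** *Let $C$ be a small set of points. If two points satisfy $z\equiv_{\operatorname{acl}(C)}z'$, then $z\equiv_Wz'$ for some model $W\supseteq C$.*

*Proof.* Take an invariant extension of $\operatorname{tp}(z/\operatorname{acl}(C))$ from Lemma 3.4(1), and a Morley sequence $I$ in it over $\operatorname{acl}(C)zz'$. Both $zI$ and $z'I$ are indiscernible over $C$. Thus $z$ and $z'$ have the same Lascar strong type over $C$.

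The same lemma shows that no 1-type forks over its domain. By left transitivity of nonforking, the type over $C$ of any model containing $C$ has a global extension that does not fork over $C$. Let $W$ realize this extension over $Czz'$, and apply Fact 3.1(1). ∎

### 3.1 Finite covers

Fix a $\emptyset$-definable map $\pi:Q\to\mathbb U$ with finite fibers, where $Q$ may be a set of imaginaries. For a point $v$ and a model $W$, put
$$Q_v=\pi^{-1}(v),\qquad Q_v^W=Q_v\cap\operatorname{dcl}(Wv).$$
If $v\equiv_Wv'$, all automorphisms over $W$ that send $v$ to $v'$ induce the same bijection
$$\tau^W_{v,v'}:Q_v^W\longrightarrow Q_{v'}^W.$$
We call it the *transport* over $W$. Our goal is to compare transports over different models.

**Lemma 3.6.** *Suppose that $v\equiv_Wv'$ and $d\perp_Wvv'$. Then $v\equiv_{Wd}v'$. If $f$ is a $Wd$-definable function with $f(v)\in Q_v$, then*
$$f(v)\in Q_v^W\quad\text{and}\quad f(v')=\tau^W_{v,v'}(f(v)).$$
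*In particular, if $d$ includes a model $V$, then $\tau^V_{v,v'}\subseteq\tau^W_{v,v'}$.*

*Proof.* Nonforking passes to algebraic closures, so $\operatorname{tp}(d/\operatorname{acl}(Wvv'))$ has a global $W$-invariant extension. This gives $v\equiv_{Wd}v'$.

Put $b=f(v)$, and let $\sigma$ be an automorphism over $W$ with $\sigma v\in\{v,v'\}$. Since $\sigma b\in\operatorname{acl}(vv')$, invariance gives $f(\sigma v)=\sigma b$. The case $\sigma v=v$ shows that $b\in\operatorname{dcl}(Wv)$. The case $\sigma v=v'$ gives the formula for $f(v')$. ∎

**Definition.** A *$k$-chart* consists of a cheese $D$, presented by $\delta$-balls for some $\delta$, and definable sections $f_1,\dots,f_k:D\to Q$ of $\pi$ whose values are distinct at every point. We say that the chart *contains* the points of $D$. An *atlas* is a $\emptyset$-definable family of $k$-charts, with a common $\delta$ and a bound on the number of holes.

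Every chart belongs to an atlas. We also need the following observation.

> $(*)$ If $|Q_v^W|\ge k$ and $|Q_u^V|\ge k$, some atlas of $k$-charts has a chart over $W$ containing $v$ and a chart over $V$ containing $u$.

Indeed, there are $k$ everywhere distinct $W$-definable sections on a $W$-definable set containing $v$, and similarly for $V$ and $u$. Choose $\delta$ generating both sets. Express each set by balls over its own model, and restrict to the atom containing the given point.

Fix an atlas $\mathcal F$ whose charts have at most $N$ holes, and put $P=1+N(N+1)!$. Let $L(v)$ be the union of the outer balls of the charts containing $v$. The sets $L(v)$ are uniformly definable. Each is the union of a chain of balls, so they form a directed family. Call $u$ and $v$ *linked* if $u\in L(v)$ and $v\in L(u)$. Two points in one chart are linked.

**Lemma 3.7.** *A finite set of points, all linked to one point $u$, is covered by $P$ charts of $\mathcal F$.*

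*Proof.* We first prove a counting statement. Suppose that $S$ is finite and that, for each $t\in S$, the set $S\setminus\{t\}$ is covered by at most $N$ balls missing $t$. Then $|S|\le(N+1)!$.

This is clear if $N=0$ or $|S|\le1$. Otherwise, the maximal proper subsets of $S$ cut out by balls partition $S$ into $s\ge2$ parts. A ball missing $t$ meets at most one part. Hence $s\le N+1$, and each part satisfies the hypothesis with $N-1$. Induction proves the statement.

Now let $Z\ne\emptyset$ be the given set. The outer balls of charts containing $u$ form a chain, and $Z\subseteq L(u)$. So one such chart has an outer ball containing $Z$. It remains to cover $Z\cap H$ for each of its holes $H$.

Every $z\in Z\cap H$ lies in a chart whose outer ball contains $u$. That ball meets $H$ and is not contained in $H$, so it contains $H$. Take a minimal collection of these charts covering $Z\cap H$. In each, choose a point of $Z\cap H$ belonging to none of the others. The holes of these charts show that the chosen points satisfy the counting statement. The collection therefore has at most $(N+1)!$ members. ∎

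Let $p$ be a complete 1-type over $\emptyset$ whose realizations lie in charts of $\mathcal F$. Then $v\in L(v)$ for all $v\models p$. By *distance* we mean distance in the graph on the realizations of $p$ in which linked points are adjacent.

**Lemma 3.8.** *A finite set of points within distance $n$ of a realization of $p$ is covered by $(2n+1)P$ charts of $\mathcal F$.*

*Proof.* We first show that there are no $v_0,v_1,v_2\models p$ such that $L(v_1)$ and $L(v_2)$ are disjoint subsets of $L(v_0)$. Otherwise, by homogeneity, every $L(v)$ with $v\models p$ contains two disjoint sets of this kind, and hence three. For each $h$ we obtain distinct points $v_\eta\models p$, indexed by the ternary tree of height $h$, such that the three sets $L(v_{\eta i})$ are disjoint subsets of $L(v_\eta)$.

For a leaf $\lambda$, the set $\{v:v_\lambda\in L(v)\}$ contains exactly those $v_\eta$ on the branch to $\lambda$. These sets are instances of one formula; let $\delta'$ generate it. A directed family on a finite set consists of intervals in a suitable linear order. Order the $v_\eta$ in this way for the $\delta'$-balls. Each branch is then a union of boundedly many intervals, independently of $h$.

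However, in every linear order on the ternary tree of height $h$, some branch has at least $h+1$ convex components. This is clear for $h=0$. For $h>0$, the root has at most two immediate neighbors in the order, so one of its three subtrees contains neither. By induction that subtree has a branch with at least $h$ components, and the root adds another. This is a contradiction for large $h$.

It follows that comparability is an equivalence relation on the sets $L(v)$ with $v\models p$. These sets therefore form a chain on each connected component of the graph.

Let $Z\ne\emptyset$ be the given finite set. Join a member of $Z$ with smallest $L$ to one with largest $L$ by a path $u_0,\dots,u_\ell$, where $\ell\le2n$. For $z\in Z$, take the least $j$ with $L(z)\subseteq L(u_j)$. Then $z\in L(u_j)$. If $j=0$, then $u_0\in L(u_0)=L(z)$. If $j>0$, then $u_j\in L(u_{j-1})\subseteq L(z)$. In either case $z$ is linked to $u_j$. Apply Lemma 3.7 at each vertex of the path. ∎

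**Lemma 3.9.** *Let $W$ be a model and $\mathcal F$ an atlas of $k$-charts.*

1. *Suppose that a chart of $\mathcal F$ over $W$ contains $u\models p$. Let $Z$ be a finite set within distance $n$ of $u$, and let $e$ be any small tuple. Then $Z$ is covered by $(2n+3)P$ charts whose tuple of parameters $R$ satisfies $R\perp_WZe$.*
2. *Under the same hypothesis on $u$, every $v$ at finite distance from $u$ satisfies $|Q_v^W|\ge k$ and is linked to every $v'\equiv_Wv$.*
3. *If any $k$-chart contains points $u$ and $v$ with $u\perp_Wv$, then $|Q_v^W|\ge k$.*

*Proof.* (1) All $W$-conjugates of $u$ lie in the given chart. Thus all $W$-conjugates of $Z$ lie within distance $n+1$ of $u$. By Lemma 3.8, any finitely many of them are covered together by $(2n+3)P$ charts. The formula saying that $R$ covers $Z$ therefore does not divide over $W$. By Fact 3.1(2) it does not fork, and it has a realization as required.

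(2) Apply (1) with $Z=\{v\}$ and $e=v'$. By Lemma 3.6, the chart containing $v$ also contains $v'$, and its $k$ values at $v$ lie in $Q_v^W$.

(3) Put the chart in an atlas, with constant $P$, and extend $\operatorname{tp}(u/Wv)$ to a global $W$-invariant type. Given finitely many $W$-conjugates of $v$, a realization of this type over them shares a chart with each. By Lemma 3.7 they are covered by $P$ charts. As in (1), $v$ is covered by charts with parameters $R\perp_Wv$. Apply Lemma 3.6. ∎

We can now compare transports. Starting from one disagreement, we double the number of disagreements at each step while moving only distance one. This contradicts the linear bound above. The argument is in the spirit of the theorem that a set at bounded distance from all its translates is close to an invariant set [4].

**Proposition 3.10.** *Let $W,W'$ be models, and suppose that $z\equiv_Wz'$ and $z\equiv_{W'}z'$. Then one of $\tau^W_{z,z'}$ and $\tau^{W'}_{z,z'}$ extends the other.*

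*Proof.* We may assume that $1\le k=|Q_z^{W'}|\le|Q_z^W|$. By $(*)$, choose an atlas $\mathcal F$ of $k$-charts having charts over $W$ and over $W'$ that contain $z$. Let $p=\operatorname{tp}(z)$, and let $\Omega$ be the connected component of $z$.

Call a model *anchored* if a chart of $\mathcal F$ over it contains a realization of $p$ linked to $z$. Both $W$ and $W'$ are anchored. By Lemma 3.9(2), if $V$ is anchored and $v\in\Omega$, then
$$|Q_v^V|\ge k,\quad\text{and every automorphism over $V$ sends $v$ to a point linked to $v$.}\tag{2}$$

**Step 1. Reduction to domains of equal size.** Choose an automorphism $\sigma$ over $W$ such that $V_0=\sigma W'$ satisfies $V_0\perp_Wzz'$. Since $\sigma z$ is linked to $z$, the model $V_0$ is anchored. Lemma 3.6 gives $z\equiv_{V_0}z'$ and $\tau^{V_0}_{z,z'}\subseteq\tau^W_{z,z'}$.

We claim that $|Q_z^{V_0}|=k$. By (2), the alternative is $|Q_z^{V_0}|>k$. In that case both $Q_z^W$ and $Q^{W'}_{\sigma^{-1}z}$ have more than $k$ elements. By $(*)$, some atlas of $(k+1)$-charts has a chart over $W$ containing $z$ and a chart over $W'$ containing $\sigma^{-1}z$. The first chart also contains $\sigma^{-1}z$, so the two points are linked in this atlas. Lemma 3.9(2) gives $|Q_z^{W'}|>k$, a contradiction.

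It now suffices to show that $\tau^{W'}_{z,z'}=\tau^{V_0}_{z,z'}$. Suppose not.

**Step 2. Doubling.** For each $n$, we construct an anchored model $V_n$ and a list of $2^n$ pairs $(v_i,v_i')$ with these properties.

- **(a)** Each $v_i$ is within distance $n$ of $z$.
- **(b)** The points $v_i,v_i'$ have the same type over $W'$ and the same type over $V_n$. The two transports from $v_i$ to $v_i'$ are different, and each has a domain of size $k$.
- **(c)** For $i\ne j$, we have $v_i\equiv_{v_jv_j'}v_i'$, and no $(k+1)$-chart contains both $v_i$ and $v_j$.

For $n=0$, take $V_0$ and $(z,z')$. Given stage $n$, let $d$ enumerate $W'$ and all the pairs. By Fact 3.1(3), choose an automorphism $\sigma$ over $V_n$ with
$$d\perp_{V_n}\sigma d\qquad\text{and}\qquad\sigma d\perp_{V_n}d.$$
Put $V_{n+1}=\sigma W'$, and append the $\sigma$-images of the pairs to the list. By (2), $V_{n+1}$ is anchored and (a) holds.

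At an old pair, Lemma 3.6 shows that transport over $V_{n+1}$ is defined and is a restriction of transport over $V_n$. Its domain has at least $k$ elements by (2), so the two are equal. This gives (b) for the old pairs.

At a new pair, the same argument shows that transport over $W'$ equals transport over $V_n$. Applying $\sigma$ to (b) at stage $n$ shows that transport over $V_{n+1}$ has a domain of size $k$ and differs from transport over $V_n$. This gives (b) for the new pairs.

Property (c) is inherited when both pairs are old or both are new. For one pair of each kind, the equalities of types follow from Lemma 3.6. A $(k+1)$-chart containing $v_i$ and $\sigma v_j$ would give $|Q_{v_i}^{V_n}|>k$ by Lemma 3.9(3). This completes the construction.

**Step 3. Counting.** Choose a directed formula $\delta_1$ and an integer $N_1$ with the following property. For any charts $F=(f_1,\dots,f_k)$ and $G=(g_1,\dots,g_k)$ of $\mathcal F$, there is a set $S(F,G)$ of at most $N_1$ $\delta_1$-balls that generates both domains and all the sets $\{v:f_s(v)=g_t(v)\}$. These choices do not depend on $n$.

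Apply Lemma 3.9(1) over $W'$ and over $V_n$, taking $Z$ to be the set of all $v_i$ and $e$ to list the $v_i'$. We get two collections of at most $(2n+5)P$ charts. For each $i$, choose charts $F_i$ and $G_i$ containing $v_i$, one from each collection. By Lemma 3.6 and (b), they also contain $v_i'$, and following their sections gives exactly the transports over $W'$ and $V_n$, respectively.

Record for each $i$ the charts $F_i,G_i$ and the two atoms of $S(F_i,G_i)$ containing $v_i$ and $v_i'$. There are at most $(2n+5)^2P^24^{N_1}$ possible records. For large $n$, two indices $i\ne j$ have the same record.

The two atoms in this record must coincide. Otherwise, exchanging primed and unprimed points if necessary, some $\delta_1$-ball $B$ contains $v_i,v_j$ and misses $v_i',v_j'$. By (c), a conjugate $B_1$ of $B$ contains $v_i',v_j$ and misses $v_j'$. Directedness gives $B_1\supseteq B$. Symmetrically, a ball $B_2\supseteq B$ contains $v_j'$ and misses $v_i'$. Then $B_1$ and $B_2$ meet and are not nested, which is impossible.

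Thus all four points lie in one atom $D$. On the cheese $D$, each section of $F_i$ agrees with each section of $G_i$ either everywhere or nowhere. If some section of $G_i$ agreed with no section of $F_i$, we would have a $(k+1)$-chart containing $v_i$ and $v_j$, contrary to (c). So the two charts have the same sections on $D$, up to order. They induce the same transport from $v_i$ to $v_i'$, contrary to (b). ∎

## 4 Laminar structures

We retain the conventions of Section 3, and write $x,x',u,w$ for tuples. The variable $y$ is a single variable.

For a finite equivalence formula $E$, the set of $y$ with $E(x,x';y,w)$ depends on two sample points. The next lemma shows that it can be described by balls that each depend on only one of them. This is what allows one sample point to replace one parameter.

**Lemma 4.1.** *Let $E(x,x';y,w)$ be a finite equivalence formula. There are a directed formula $\delta$, an integer $N$, and a uniformly definable assignment of a set $\partial(x,w)$ of at most $N$ $\delta$-balls to each $(x,w)$, such that:*

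1. *$\mathbb U\in\partial(x,w)$;*
2. *the truth value of $E(x,x';y,w)$ is constant as $y$ ranges over an atom of $\partial(x,w)\cup\partial(x',w)$.*

*Proof.* We first show that
$$z\equiv_{\operatorname{acl}(xw)}z'\ \text{ and }\ z\equiv_{\operatorname{acl}(x'w)}z'
\quad\Longrightarrow\quad
\bigl(E(x,x';z,w)\leftrightarrow E(x,x';z',w)\bigr).\tag{3}$$
Name $w$ by constants. Let $Q$ consist of the pairs formed by a point $v$ and a class of $E_{v,w}$, with $\pi$ the first projection. Each $x$ determines a section $s_x$, which selects the class of $x$.

By Lemma 3.5, there are models $W\ni x$ and $W'\ni x'$ over each of which $z$ and $z'$ have the same type. Transport over $W$ sends $s_x(z)$ to $s_x(z')$, and transport over $W'$ sends $s_{x'}(z)$ to $s_{x'}(z')$. By Proposition 3.10, a single injective map does both. Hence $s_x(z)=s_{x'}(z)$ if and only if $s_x(z')=s_{x'}(z')$. This proves (3).

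The relation $z\equiv_{\operatorname{acl}(xw)}z'$ is the conjunction of all finite equivalence formulas $F(z,z';x,w)$ in the original language. By compactness, for one such $F$ the conclusion of (3) already follows from
$$F(z,z';x,w)\wedge F(z,z';x',w).$$

Choose $\delta$ generating the classes of all instances of $F$. Each class of $F_{x,w}$ is definable over $\operatorname{acl}(xw)$. By Lemma 3.3, these classes are generated by a finite set of balls, which we may enlarge to a finite $xw$-definable set.

For a fixed formula and size bound, it is a first-order property of $(x,w)$ that the formula defines such a set within that bound. By compactness, finitely many formulas and bounds cover all $(x,w)$. Use the first that applies, and add $\mathbb U$, to define $\partial(x,w)$. ∎

We now eliminate a parameter by selecting the smallest relevant ball, as in [11, 12]. Some care is needed because a ball may be a finite union of smaller ones.

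**Proposition 4.2.** *For every finite equivalence formula $E(x,x';y,w)$ there is a finite equivalence formula $E'(x,x';u,w)$, with $|u|=|x|$, that has the following property. For every nonempty finite $A\subseteq\mathbb U^{|x|}$ and all $c,w$, there is $a\in A$ such that*
$$E'(x,x';a,w)\ \Longrightarrow\ E(x,x';c,w)\qquad\text{for all }x,x'\in A.$$

*Proof.* Let $K$ bound the number of classes of $E$, and take $\delta,N,\partial$ from Lemma 4.1. We suppress $w$; every construction below is uniformly definable in it. For a ball $B$, put
$$D_B(x)=B\setminus\bigcup\{H\in\partial(x):H\subsetneq B\}.$$
The truth value of $E(x,x';y)$ is constant on $D_B(x)\cap D_B(x')$.

Call a ball *solid* if it is not a union of at most $(K+2)N$ proper subballs. By Lemma 3.2, a ball that is not solid has between $2$ and $(K+2)N$ children. Let $\mathcal T(B)$ consist of the balls reached from $B$ by passing at most $N$ times from a nonsolid ball to a child. This is a uniformly definable set of bounded size.

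For $B'\in\mathcal T(B)$, call $x$ *free on $(B,B')$* if either $B'\subseteq D_B(x)$, or $B'$ is solid and meets $D_B(x)$. We need two observations.

First, if at most $K+2$ tuples are free on $(B,B')$, their sets $D_B(x)$ have a common point. This is immediate if $B'$ is not solid. If it is solid, each tuple removes at most $N$ proper subballs from $B'$, and these cannot cover it.

Second, if $D_B(x)\ne\emptyset$, then $x$ is free on $(B,B')$ for some $B'\in\mathcal T(B)$. Start at $B$, and descend through balls meeting $D_B(x)$. Stop when the current ball is solid or contains no hole of $D_B(x)$. Otherwise, some child meets $D_B(x)$ and contains fewer holes. Indeed, if a child meeting $D_B(x)$ contains all the remaining holes, any other child contains none. The descent stops after at most $N$ steps.

Write $x\approx_{B,B'}x'$ if neither tuple is free on $(B,B')$, or if both are free and $E(x,x';y)$ holds on $D_B(x)\cap D_B(x')$. By the first observation, any three free tuples can be compared at a common $y$, as can any $K+1$ of them. So $\approx_{B,B'}$ is an equivalence relation with at most $K+1$ classes.

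Let $E'_u$ be the intersection of these relations over all $B\in\partial(u)$ and $B'\in\mathcal T(B)$. This defines a finite equivalence formula.

Given $A$ and $c$, let $B$ be the smallest ball containing $c$ in $\bigcup_{x\in A}\partial(x)$. Choose $a\in A$ with $B\in\partial(a)$. Then $c\in D_B(x)$ for every $x\in A$. Suppose that $x,x'\in A$ are $E'_a$-equivalent. By the second observation, $x$ is free on some $(B,B')$. Hence $x'$ is free there too, and $E(x,x';y)$ holds on $D_B(x)\cap D_B(x')$. In particular it holds at $c$. ∎

**Theorem 4.3.** *Let $\mathcal M$ be laminar, and let $E(x,x';y_1,\dots,y_m)$ be a finite equivalence formula. There is a finite equivalence formula $E^*(x,x';u_1,\dots,u_m)$ with the following property. For every nonempty finite $A\subseteq M^{|x|}$ and every $\bar c\in M^m$, there are $a_1,\dots,a_m\in A$ such that $E^*_{a_1\dots a_m}$ refines $E_{\bar c}$ on $A$.*

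*Proof.* If $M$ is finite, take equality. Otherwise embed $\mathcal M$ elementarily in $\mathbb U$ and apply Proposition 4.2 $m$ times. At step $j$, eliminate $y_j$, with $w=(u_1,\dots,u_{j-1},y_{j+1},\dots,y_m)$. Each step selects one point of $A$ and refines the preceding relation on $A$. ∎

*Proof of Theorem 1.1.* Apply Theorem 4.3 to $\varphi(x;\bar y)\leftrightarrow\varphi(x';\bar y)$, and then apply Lemma 2.1. ∎

### 4.1 Compressions of optimal size

The *dp-rank* of a nonempty definable set $Y$ is the largest $r$ for which there are formulas $\psi_i(\bar y;b_{ij})$, with $1\le i\le r$ and $j<\omega$, having the following property. For every $\eta\in\omega^r$, some $\bar c\in Y(\mathbb U)$ satisfies $\psi_i(\bar c;b_{ij})$ exactly when $j=\eta(i)$. Dp-rank is subadditive [14] and is unchanged by adjoining algebraic elements. In a dp-minimal theory, a tuple algebraic over $r$ points therefore has dp-rank at most $r$.

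Say that a subset of $\mathbb U^r$ *contains large grids* if, for every $t$, it contains a product $A_1\times\dots\times A_r$ with all $|A_i|=t$. The relation between such products, algebraic closure and dp-rank was studied by Simon [18]. We need the following version.

**Lemma 4.4.** *In a laminar theory, let $c_1,\dots,c_r$ be points, none algebraic over the others. Every $\emptyset$-definable set $Y$ containing $(c_1,\dots,c_r)$ contains large grids.*

*Proof.* We induct on $r$, for all laminar theories at once. The case $r=0$ is trivial.

Put $U=\operatorname{acl}(c_2,\dots,c_r)$. By Lemma 3.4(2), $\operatorname{tp}(c_1/U)$ has a nonrealized global $c_1$-invariant extension $q$. Let $\bar b=(b_1,\dots,b_t)$ realize $q^{\otimes t}$ over $Uc_1$. The $b_i$ are distinct, and $(b_i,c_2,\dots,c_r)\in Y$ for every $i$.

For $j\ge2$, the point $c_j$ is not algebraic over $\bar b$ and the other $c_i$. Otherwise take a formula witnessing this, including a bound on its number of solutions. By invariance, $q^{\otimes t}$ would make every conjugate of $c_j$ over the other $c_i$ a solution. There are infinitely many such conjugates, a contradiction.

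Name $\bar b$ by constants, and apply the induction hypothesis to $\bigcap_{i\le t}\{\bar y:(b_i,\bar y)\in Y\}$. ∎

*Proof of Theorem 1.2.* The case of finite $Y$ is trivial. Name the parameters defining $Y$. Let $s$ be the largest integer such that some projection of $Y$ onto $s$ coordinates contains large grids.

Given $\bar c\in Y(\mathbb U)$, choose a minimal set of coordinates over which $\bar c$ is algebraic. None of these is algebraic over the others, so there are at most $s$ of them by Lemma 4.4. Thus the dp-rank of $Y$ is at most $s$. Large grids and compactness give a pattern of depth $s$ using equality formulas. Hence $s=r$.

By compactness, $Y$ is a finite union of definable sets $Y_\ell$, each having a projection $\pi_\ell$ onto $r$ coordinates whose fibers have bounded finite size. Define $E(x,x';t_1,\dots,t_r)$ to mean
$$\varphi(x;\bar c)\leftrightarrow\varphi(x';\bar c)\quad\text{for all }\ell\text{ and all }\bar c\in Y_\ell\text{ with }\pi_\ell(\bar c)=\bar t.$$
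This is a finite equivalence formula. Every member of the family is a union of classes of one of its instances. Theorem 4.3 and Lemma 2.1 give an extended $r$-compression.

For the lower bound, choose coordinates $i_1,\dots,i_r$ on which the projection of $Y$ contains large grids. Such grids exist in $\mathcal M$, and by passing to subgrids we may take their sides to be pairwise disjoint. The formula $\bigvee_{j\le r}x=y_{i_j}$ then has at least $t^r$ traces on a set of $rt$ points, for every $t$. By (1), the family has no extended $(r-1)$-compression. ∎

**Corollary 4.5.** *Let $K$ be a valued field and let $Y$ be an affine variety over $K$ of dimension $r$. For every quantifier-free formula $\varphi(\bar x;\bar y)$ of the language of valued fields, with coefficients in $K$, the family $\{\varphi(K^k;\bar c):\bar c\in Y(K)\}$ has an extended $r$-compression.*

*Proof.* Embed $K$ in an algebraically closed, nontrivially valued field. Its theory is VC-minimal [1], and we may name the coefficients. Every projection of $Y$ onto $r+1$ coordinates lies in a hypersurface, so it does not contain large grids. By the preceding proof, $Y$ has dp-rank at most $r$, and Theorem 1.2 applies. A compression scheme restricts to any subfamily and any subset of the domain. ∎

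By (1), the families in Theorem 1.2 have $O(n^r)$ traces on $n$ points. In particular, the compression theorem implies the density bound of [3] and the one asked for in [11, Open Question 1.3].

## 5 Discussion

The o-minimal argument of [13] uses the order to find a nearest boundary and to name it. Directedness is enough for the first task, and Proposition 3.10 lets us postpone the second until every parameter has been eliminated. Each reconstructed set is definable over the imaginary algebraic closure of the selected points and any named constants. Example 2.2 shows that definable closure would not suffice.

Our schemes need not be consistent, meaning that a reconstructed set may lie outside the original family. The number of reconstruction maps comes from compactness, and we give no effective bound on it. For valued fields, a bound in terms of the degrees of the defining polynomials would be useful.

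Theorem 1.1 also holds in every reduct of a laminar structure, since compression depends only on the set system. It does not improve the bound $2m$ of [2] for arbitrary formulas over the $p$-adic numbers. A broader question remains: if every one-parameter definable family in a structure has an extended 1-compression, must every $m$-parameter family have an extended $m$-compression?
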